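# Limits of Personalized Active Learning for Activity Classification When Missing Labels Depend on the Activity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wearable activity monitor can learn which classifier suits which user by occasionally requesting the true label. Xu et al. bounded the regret of such learning and argued that occasional missing labels lengthen exploration only by a constant factor. This paper determines the minimax regret when the chance of an answer depends on the true activity and on the user's context. We consider a fixed number $m$ of activities, $T$ contexts in $[0,1]^d$ chosen in advance, and a constant cost per request. Response probabilities and confusion matrices are $\alpha$-Hölder, the latter relative to the output frequencies when $m\ge4$. Every classifier has precision at least $1/2$ and recall at least a constant $R\in(0,1/2)$ on every activity. For every fixed bound $\eta\in(0,1/2]$ on the probability of a missing label, we prove that the minimax regret is
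$$\Theta\big(T^{1-\alpha/(d+p\alpha)}\big),\qquad p=\max\{5,\lfloor m/2\rfloor+3\}.$$
For learners that decide on a request before seeing the classifier's output, as the algorithm of Xu et al. does, it has the same form with $p=\lfloor m/2\rfloor+4$. We also find the exact order when the precision floor exceeds $1/2$, uniformly as that floor approaches $1/2$. Lowering the precision floor below $1/2$ makes the regret linear, whereas raising the recall floor to $1/2$ gives $p=3$.

**Index Terms**—Wireless health, activity classification, active learning, contextual bandits, labels missing not at random, minimax regret

## I. INTRODUCTION

Remote rehabilitation relies on body-worn sensors to report what a patient is doing. No single classifier suits every patient, so the system must learn which one to use from a small number of true labels. Xu, Song, van der Schaar, Xu and Pottie [1] cast this task as a contextual bandit problem with costly labels. For two context dimensions and Lipschitz rewards, they prove regret $O(T^{6/7})$ under worst case arrivals and $O(T^{2/3})$ under best case arrivals.

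They also observe that users may be reluctant to report their activities. For labels that go missing with small probability, they propose to keep exploring until enough answers have arrived. This is sound when the loss is unrelated to the activity, as with a failed wireless link. However, a user who is running may answer less often than one who is walking, and three difficulties follow: 1) the answered requests give a biased picture of accuracy; 2) the bias must be inferred from the outputs of the very classifiers being evaluated; 3) those classifiers may confuse similar activities, and some activities may be arbitrarily rare.

In this paper, we determine how far the guarantees of [1] can be carried in this setting. We assume smoothness in the context and lower bounds $P$ on precision and $R$ on recall, as stated in Section III.

First, we construct instances in which the bias on two common activities can be detected only through a chain of increasingly rare ones. When $R<P=1/2$, each additional pair of activities multiplies the time needed to resolve an accuracy difference $\epsilon$ by order $1/\epsilon$. Second, we prove that this construction is extremal up to constants, which yields an algorithm whose regret matches the lower bound without logarithmic factors. Third, we show that when $R<P=1/2$ and there are at least four activities, looking at the output before requesting a label strictly improves the regret exponent.

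Section II reviews related works and Section III gives the model. Section IV presents the algorithm, and Section V the lower bounds. Section VI works through two examples, and Section VII concludes. Proofs are in the appendices.

## II. RELATED WORKS

### A. Contextual bandits with costly labels

Paying for observations leads to regret of order $T^{2/3}$ [2][3][4]. Combining this with the usual partitioning and testing arguments for smooth rewards [5][6] gives the exponent $1-\alpha/(d+3\alpha)$ when every request is answered. We do not claim that exponent as new. Song and Xu [7] obtain a smaller exponent when the cost of a label falls as the learner's confidence grows. We take the adaptive partition from [1][5], and our lower bounds use the standard method of Assouad [8]. None of these works considers answers that depend on the true label.

### B. Labels missing not at random

A variable that is related to the outcome, but independent of the response given the outcome, is called a shadow variable [9][10]. Here the classifier's output plays this role, as the features do in [11]. The resulting linear equations are those of confusion matrix inversion under label shift [12].

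The closest work is by Mahrooghi et al. [13], who study bandits with outcomes missing not at random, without contexts or label costs. Their regret bound assumes a bounded condition number for the matrix to be inverted. In our model that number is unbounded, and at $P=1/2$ the matrix can be singular.

Li et al. [14] show that a mean can be identified even when the full distribution is not. Chen et al. [15] use linear programs to bound a mean without a rank condition, and Bücker [16] studies inference as the relevance of the shadow variable vanishes. Our estimator solves a linear program of the kind used in [15], with an added precision constraint. Our contribution is the sharp worst-case stability of that program, the instances that attain it, and the resulting minimax regret.

### C. Nonstandard rates

Singular information is known to slow down estimation, including under nonresponse [17]. In finite mixtures, the minimax exponent depends on the number of components [18]. The dependence on $\lfloor m/2\rfloor$ found here is similar in spirit, but it arises from rare activities rather than from matching moments. We are not aware of an earlier result that gives it.

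## III. SYSTEM MODEL

### A. Classification and Label Requests

There are $m\ge2$ activities and $K\ge2$ known classifiers. The contexts $\theta^1,\dots,\theta^T\in[0,1]^d$ are fixed in advance. Slot $t$ has three steps.

1) The learner sees $\theta^t$ and selects a classifier $f^t$.
2) A sensor reading $x^t$ and an activity $y^t$ are drawn from a law that depends on $\theta^t$. The learner sees the output $f^t(x^t)$.
3) The learner may pay $\delta>0$ to request the label. It then receives $y^t$ with probability $\pi_{\theta^t}(y^t)$, whatever the reading, and otherwise receives nothing.

Draws in different slots are independent. A learner is **blind** if it decides on the request before step 2. Algorithm 2 of [1] is blind.

### B. Classifier Quality and Smoothness

Let $J^f_\theta(z,y)$ be the probability that $f$ outputs $z$ and the activity is $y$. Write $q^f_\theta(z)$ for the row sums and $p_\theta(y)$ for the column sums. Fix $\eta\in(0,1/2]$, $\alpha\in(0,1]$, $L>0$ and $P,R\in(0,0.99]$. The cap $0.99$ only keeps the floors away from one.

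**Assumption 1.** (Response) $\pi_\theta(y)\ge1-\eta$ for all $\theta$ and $y$.

**Assumption 2.** (Precision and recall) For all $f$, $\theta$ and $y$,
$$J^f_\theta(y,y)\ge P\,q^f_\theta(y),\qquad J^f_\theta(y,y)\ge R\,p_\theta(y).\tag{1}$$

**Assumption 3.** (Smoothness) In the maximum norm, for all $\theta,\theta',f,z,y$,
$$|\pi_\theta(y)-\pi_{\theta'}(y)|\le L\|\theta-\theta'\|^\alpha,\qquad |J^f_\theta(z,y)-J^f_{\theta'}(z,y)|\le L\|\theta-\theta'\|^\alpha.\tag{2}$$
If $m\ge4$, the second inequality holds with its right side multiplied by $q^f_\theta(z)$.

The value $P=1/2$ means that each reported activity is correct at least half of the time. For two activities, it says exactly that no classifier is less accurate than a constant guess. Activities may be arbitrarily rare or absent. Assumption 3 is stronger than the smoothness of rewards assumed in [1].

### C. Learning Regret

The accuracy of $f$ is $a_\theta(f)=\sum_yJ^f_\theta(y,y)$. Its reward is $\mu_\theta(f)=a_\theta(f)-\beta_f$, where $\beta_f\in[0,1]$ is a known sensing cost. As in [1],
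$$\mathrm{Reg}(T)=E\sum_{t=1}^T\Big[\max_f\mu_{\theta^t}(f)-\mu_{\theta^t}(f^t)+\delta\,\mathbf 1\{\text{request in slot }t\}\Big].\tag{3}$$

An instance consists of classifiers, sensing costs and laws that satisfy Assumptions 1–3. Positive constants $c$ and $C$ may change from line to line and may depend on $m,K,d,\alpha,L,\eta,\delta,R$. Unless stated otherwise, they depend on neither $T$ nor $P$. We write
$$k=\lfloor m/2\rfloor,\qquad\gamma=P-1/2.$$

## IV. ACTIVITY CLASSIFICATION WITH MISSING LABELS

In this section $R<1/2\le P$. The algorithm weights each answer by an estimate of the inverse response probability. All classifiers share these weights, so the weights can be learned while running a classifier that is already known to be good.

### A. Algorithm Description

The algorithm uses the following notions.

- **Subspaces.** A level $l$ subspace is a dyadic cube of side $2^{-l}$, and its target accuracy is $\epsilon_l=2^{-\alpha l}$. The active subspaces partition $[0,1]^d$.

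- **Control Functions.** For $\epsilon\in(0,1]$, let
$$G=\max\{\gamma,\epsilon\},\qquad \nu=\epsilon^{-2}G^{-(k+1)},\qquad \nu_0=\epsilon^{-2}G^{-2}.\tag{4}$$
To reach accuracy $\epsilon$, the algorithm observes about $\nu$ slots and requests about $\nu_0$ labels. Its blind version requests about $\nu$ labels. The lifetime of a subspace is governed by
$$\Lambda(\epsilon)=\begin{cases}\max\{\nu,\ \nu_0/\epsilon\}&\text{for general learners},\\ \nu/\epsilon&\text{for blind learners}.\end{cases}\tag{5}$$

- **Tolerance.** For $q\ge0$, let
$$\tau(q)=\begin{cases}\epsilon G&m\le3,\\ \sqrt{q/\nu}+\epsilon Gq&m\ge4.\end{cases}\tag{6}$$

- **Weights.** Let $N(z)$ estimate the frequency of output $z$, and let $A(z,y)$ estimate the frequency of output $z$ with answer $y$. Define
$$\rho_z(w)=\max\Big\{\Big|\sum_yA(z,y)w_y-N(z)\Big|,\ \ PN(z)-A(z,z)w_z\Big\}.\tag{7}$$
The weights $w\in[1,2]^m$ minimize $\zeta\ge0$ subject to $\rho_z(w)\le\zeta\,\tau(N(z))$ for all $z$. This is a linear program.

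**Algorithm 1** Online Learning with Missing Labels

Activate $[0,1]^d$ with an arbitrary inherited classifier. An active level $l$ subspace sets $\epsilon=\epsilon_l$ and $n=\lceil\nu\rceil$, and handles its arrivals as follows.

1) *Counting.* Use the inherited classifier for $n$ slots, without requests. Let $X_z$ count the outputs equal to $z$. Set $\lambda_z=\min\{1,3\nu_0/(1+X_z)\}$, or $\lambda_z=1$ in the blind version.
2) *Weighting.* Use the inherited classifier for $n$ more slots. On output $z$, request the label with probability $\lambda_z$. Let $n\lambda_zN(z)$ be the number of requests on output $z$, and let $n\lambda_zA(z,y)$ be the number of these answered with $y$. Compute $w$.
3) *Testing.* Use each classifier $f$ for $\lceil\epsilon^{-2}\rceil$ slots and request every label. Let $A^f(y)$ be the fraction of these slots in which both the output and the answer are $y$. Set $\hat a(f)=\sum_yw_yA^f(y)$.
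4) *Exploitation.* Use a maximizer of $\hat a(f)-\beta_f$ for $\lceil\Lambda(\epsilon)\rceil$ slots, without requests. Then replace the subspace by its $2^d$ children, which inherit this classifier.

### B. Learning Regret Analysis

**Definition.** An arrival sequence is **best case** if it lies in a cube of side $T^{-1/(3\alpha)}$. It is **worst case** if it contains, in any order, all points of the grid $\{1/I,\dots,1\}^d$, where $I=\lfloor T^{1/d}\rfloor$.

These correspond to the two arrival processes of [1]. For $D\in\{0,d\}$, let $\epsilon_D^*\in(0,1]$ be the unique solution of
$$\epsilon^{-D/\alpha}\Lambda(\epsilon)=T.\tag{8}$$

**Theorem 1.** *Let $R<1/2\le P$, and let Assumptions 1–3 hold. Each version of Algorithm 1, with its own $\Lambda$, has $\mathrm{Reg}(T)\le CT\epsilon_d^*$ on every arrival sequence and $\mathrm{Reg}(T)\le CT\epsilon_0^*$ on every best case sequence.*

*Proof:* See Appendix A.

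The algorithm needs to know neither $T$ nor the type of arrival. At $P=1/2$ we have $\Lambda(\epsilon)=\epsilon^{-p}$, so
$$T\epsilon_D^*=T^{1-\frac{\alpha}{D+p\alpha}},\qquad p=\begin{cases}\max\{5,k+3\}&\text{for general learners},\\ k+4&\text{for blind learners}.\end{cases}\tag{9}$$
This rate persists for $\gamma>0$ as long as $\gamma\le\epsilon_D^*$. For fixed $\gamma>0$ and large enough $T$, it becomes $\gamma^{-j\alpha/(D+3\alpha)}T^{1-\alpha/(D+3\alpha)}$, with $j=2$ for general learners and $j=k+1$ for blind learners.

## V. LIMITS ON THE LEARNING REGRET

### A. A Chain of Rare Activities

We use $\kappa\le k$ pairs of activities $(j,\sigma)$, where $1\le j\le\kappa$ and $\sigma=\pm1$. Any other activities have probability zero. The reading is either one of these symbols or an extra symbol $\star$.

Given $g\in[0,1/2]$ and $\omega\in(0,1]$, let $b_j=b_1(g/\omega)^{j-1}$. The following table defines a law $Q(x,y)$, where $b_1$ is chosen to make the total mass one.

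| Reading $x$ | Activity $y$ | $Q(x,y)$ |
|---|---|---|
| $(j,\sigma)$ | $(j,\sigma)$ | $b_j$ |
| $(j,\sigma)$ | $(j,-\sigma)$ | $(1-2g)b_j$ |
| $(j,\sigma)$ with $j<\kappa$ | $(j+1,-\sigma)$ | $gb_j$ |
| $\star$ | $(1,\sigma)$ | $\omega b_1$ |

Two classifiers $f_+$ and $f_-$ repeat the reading, except that $f_\pm(\star)=(1,\pm1)$. Any further classifiers are copies of these, and all sensing costs are equal.

For small $u>0$, put $v_{(j,\sigma)}=\sigma2^{j-1}u$, and put $v_y=0$ on unused activities. Let $Q(x)=\sum_yQ(x,y)$ and $r_x=\sum_yQ(x,y)v_y/Q(x)$. For $s\in[-1,1]$, define
$$Q_s(x,y)=Q(x,y)\frac{1+sv_y}{1+sr_x},\qquad \pi_s(y)=\frac{1-\eta/2}{1+sv_y}.\tag{10}$$

The sign of $s$ determines the better classifier. However, the change in the frequency of each activity is offset by the change in its response probability. The parameter $s$ can be detected only on readings with $r_x\ne0$, and these all belong to the last pair.

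### B. Learning Regret

**Theorem 2.** *Let $R<1/2\le P$ and $T\ge C$. Fix any learner. If it is blind, use the blind $\Lambda$ in (8), and otherwise use the general $\Lambda$.*

*(i) On every arrival sequence, some instance gives $\mathrm{Reg}(T)\ge cT\epsilon_0^*$.*

*(ii) On every worst case sequence, some instance gives $\mathrm{Reg}(T)\ge cT\epsilon_d^*$.*

*Both statements hold even if the learner knows the arrival sequence and sees the entire reading in step 2.*

*Proof:* See Appendix B.

Theorems 1 and 2 determine the minimax regret up to constants, uniformly in $P$. Seeing the outputs of all classifiers does not improve its order. For $P=1/2$ and $m\ge4$, the general lower bound does not use the label cost, so the rate is the same when requests are free.

### C. The Role of the Two Floors

**Theorem 3.**

*(a) If $R\ge1/2$, then for every $P$ and all $T\ge C$ the minimax regret is of order $T^{1-\alpha/(D+3\alpha)}$. Here $D=d$ for worst case arrivals and $D=0$ for best case arrivals. A blind learner attains this order.*

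*(b) If $P<1/2$ and $R<1/2$, then for every learner and every arrival sequence some instance gives $\mathrm{Reg}(T)\ge cT$, where $c$ may depend on $P$.*

*(c) The conclusion of (b) also holds for every $P$ if $m\ge3$ and the recall condition in (1) is dropped.*

*Proof:* See Appendix C.

## VI. EXAMPLES

### A. Waiting for Answers Is Not Enough

Take two activities and readings $1,2,\star$, with no dependence on the context. Let
$$Q(1,1)=Q(2,2)=0.499,\qquad Q(\star,1)=0.001(1+\eta/4),\qquad Q(\star,2)=0.001(1-\eta/4),$$
and let $\pi=(1-\eta,1)$. Classifier $f_i$ repeats the reading and outputs $i$ on $\star$, and sensing costs are equal. All precisions and recalls exceed $0.99$, and $f_1$ is the better classifier.

Since $(1+\eta/4)(1-\eta)<1-\eta/4$, classifier $f_2$ has the higher mean on answered requests. The modified algorithm of [1] exploits on the basis of these means, computed from a growing number of answers. By Hoeffding's inequality, the probability that it exploits with $f_1$ tends to zero. Each of its exploration slots costs at least $\delta$, so its regret is linear.

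### B. Two Context Dimensions

Table I evaluates (9) for $d=2$ and $\alpha=1$, the example considered in [1].

**TABLE I.** Exponent of $T$ in the minimax regret when $R<P=1/2$

| Activities | Worst case, general | Worst case, blind | Best case, general | Best case, blind |
|---|---|---|---|---|
| 2 or 3 | 6/7 | 6/7 | 4/5 | 4/5 |
| 4 or 5 | 6/7 | 7/8 | 4/5 | 5/6 |
| 6 or 7 | 7/8 | 8/9 | 5/6 | 6/7 |
| 8 or 9 | 8/9 | 9/10 | 6/7 | 7/8 |

The exponent $6/7$ in [1] was proved for reliable labels, where it is not tight, so its appearance here is a coincidence. In the present model it is optimal for up to five activities and unattainable for six or more. The best case exponent $2/3$ is unattainable for every $m$.

## VII. CONCLUSIONS

We determined the minimax regret of personalized classifier selection when requested labels go missing in a way that depends on the activity. When the precision floor is $1/2$ and the recall floor is smaller, the exponent approaches one as the number of activities grows. The hardest instances hide a bias behind a chain of rare activities.

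Our constants depend on $m$, $R$ and $\eta$, and we have not optimized this dependence. For $m\ge4$, the upper bound uses the relative form of Assumption 3. The lower bounds remain valid without it, but we do not know whether they remain tight.

## APPENDIX A: PROOF OF THEOREM 1

Fix an activated level $l$ subspace and write $\epsilon=\epsilon_l$. The slots in each of its phases are determined by the arrival sequence. If the horizon ends first, we append contexts to complete its phases, which only adds nonnegative terms to the regret. Its inherited classifier $f_0$ is independent of the draws in its own slots, and we condition on $f_0$ in the three lemmas below.

Let $J$ and $\pi$ be the averages of $J^{f_0}_\theta$ and $\pi_\theta$ over the weighting phase. Let $q_z$ and $p_y$ be the row and column sums of $J$. Averaging preserves (1). Put
$$v_y=w_y\pi(y)-1\in[-1/2,1].$$
The function $\tau(q)$ is nondecreasing, $\tau(q)/q$ is nonincreasing, and $\tau(1)\le2\epsilon$.

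**Lemma 1.** *The weighting phase makes at most $C\epsilon\Lambda(\epsilon)$ requests in expectation. There is a random $W\ge1$ with $EW^2\le C$ such that, for every $z$ and with $\xi_z=W\tau(q_z)$,*
$$\Big|\sum_yJ_{zy}v_y\Big|\le\xi_z,\qquad J_{zz}(1+v_z)\ge Pq_z-\xi_z.\tag{11}$$

*Proof:* Rows with $q_z=0$ are never observed and satisfy (11), so we ignore them.

*Requests and variance.* If the learner is blind or $m\le3$, then $\lambda_z=1$ and $n\le2\nu\le2\epsilon\Lambda$. In this case $N(z)$ and $A(z,y)$ have variance at most $q_z/\nu\le\tau(q_z)^2$.

Otherwise $m\ge4$, and Assumption 3 shows that $EX_z$ is within a factor $1+mL$ of $nq_z$. Since $X_z$ is a sum of independent indicators,
$$E\frac1{1+X_z}=\int_0^1E\,x^{X_z}\,dx\le\int_0^1e^{-(1-x)EX_z}\,dx\le\frac1{EX_z}.$$
The expected number of requests is therefore $\sum_znq_zE\lambda_z\le C\nu_0\le C\epsilon\Lambda$. The conditional means of $N(z)$ and $A(z,y)$ do not depend on $\lambda_z$, and $1/\lambda_z\le1+X_z/\nu_0$. Hence their variances are at most
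$$\frac{q_z}{n}\,E\frac1{\lambda_z}\le\frac{q_z}{\nu}+\frac{Cq_z^2}{\nu_0}\le C\tau(q_z)^2.$$

*Bias.* We have $EN(z)=q_z$. The difference $EA(z,y)-J_{zy}\pi(y)$ is the average over the phase of
$$\big(J^{f_0}_\theta(z,y)-J_{zy}\big)\big(\pi_\theta(y)-\pi(y)\big).$$
Its absolute value is at most $L^2\epsilon^2$ if $m\le3$, and at most $L^2\epsilon^2q_z$ if $m\ge4$. In both cases it is at most $L^2\tau(q_z)$. Consequently,
$$U=\max\Big\{1,\ \max_z\frac{|N(z)-q_z|+2\sum_y|A(z,y)-J_{zy}\pi(y)|}{\tau(q_z)}\Big\}$$
satisfies $EU^2\le C$.

*The linear program.* Define $\rho_z^\circ$ by (7), with $J_{zy}\pi(y)$ and $q_z$ in place of $A(z,y)$ and $N(z)$. On $[1,2]^m$,
$$|\rho_z-\rho_z^\circ|\le U\tau(q_z),\qquad\rho_z\le N(z),\qquad\rho_z^\circ\le q_z.$$
Also $\rho_z^\circ(1/\pi)=0$. We claim that $\rho_z(1/\pi)\le4U\tau(N(z))$. If $N(z)\ge q_z/4$, this follows from $\tau(q_z)\le4\tau(N(z))$. If $N(z)<q_z/4$, then $U\tau(q_z)\ge3q_z/4$. This gives $U\tau(N(z))\ge3N(z)/4$, and the claim follows from $\rho_z\le N(z)$.

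The minimizer $w$ therefore has $\rho_z(w)\le4U\tau(N(z))$ for all $z$. If $N(z)\le4q_z$, we get $\rho_z^\circ(w)\le17U\tau(q_z)$. If $N(z)>4q_z$, we get $\rho_z^\circ(w)\le q_z\le U\tau(q_z)$. This proves (11) with $W=17U$. ∎

The next lemma is the main step. It shows that an error in the weights can be amplified by a factor $1/G$ only once for every two activities.

**Lemma 2.** *If $R<1/2\le P$, then (11) implies $\sum_yp_y|v_y|\le CW^2\epsilon$.*

*Proof:* If $J_{yy}=0$, then row $y$ and column $y$ vanish by (1), and we may set $v_y=0$. We pass to the midpoint of the true and the reweighted matrices. Define
$$\bar J_{zy}=J_{zy}(1+v_y/2),\qquad H_y=\frac{|v_y|}{2+v_y}\le\frac13,\qquad e_z=\bar J_{zz},\qquad o_z=\sum_{y\ne z}\bar J_{zy}.$$
By (1), the numbers $e_z$, $p_z$ and $q_z$ are within constant factors of one another.

Since $\bar J_{zy}H_y=J_{zy}|v_y|/2$, the first part of (11) gives
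$$e_zH_z\le\sum_{y\ne z}\bar J_{zy}H_y+\xi_z/2.\tag{12}$$
It also gives $e_z+o_z\le q_z+\xi_z/2$. By (1) and the second part of (11),
$$e_z(1-H_z)=\min\{J_{zz},\,J_{zz}(1+v_z)\}\ge Pq_z-\xi_z\ge P(e_z+o_z)-\tfrac32\xi_z.$$
Dividing by $P=1/2+\gamma\in[1/2,1]$, we obtain
$$o_z\le e_z(1-\gamma-H_z)+3\xi_z.\tag{13}$$
For $0\le h\le H_z$, subtract $h\,o_z$ from both sides of (12) and use (13). This yields
$$e_z(H_z-h)+h\,e_z(\gamma+H_z)\le\sum_{y\ne z}\bar J_{zy}(H_y-h)+2\xi_z.\tag{14}$$

Number the activities so that $H_1\le\dots\le H_m$. Put $S_i=\frac12\sum_{j\ge i}p_j|v_j|$, with $S_i=0$ for $i>m$. Every row $z$ satisfies $\sum_{j\ge i}\bar J_{zj}H_j\le S_i$.

Fix $i$ with $H_i\ge\epsilon$. Apply (14) with $h=H_i$, first to row $i$ and then to row $i+1$, and discard the nonpositive terms on the right:
$$e_iH_iG\le\bar J_{i,i+1}(H_{i+1}-H_i)+S_{i+2}+2\xi_i,$$
$$e_{i+1}(H_{i+1}-H_i)\le S_{i+2}+2\xi_{i+1}.$$
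For $i=m$, the term involving $i+1$ and the second inequality are absent. For $i<m$, condition (1) gives
$$\frac{\bar J_{i,i+1}}{e_{i+1}}=\frac{J_{i,i+1}}{J_{i+1,i+1}}\le\min\Big\{\frac1R,\ \frac{2q_i}{q_{i+1}}\Big\}.$$
By (6), this ratio multiplied by $\tau(q_{i+1})$ is at most $C\tau(q_i)$. Substituting the second inequality into the first, we find a constant $C_0\ge1$ such that
$$p_iH_iG\le C_0\big(S_{i+2}+W\tau(p_i)\big).\tag{15}$$

Call $i$ *large* if $H_i\ge2C_0W\epsilon$. The other indices contribute at most $CW\epsilon$ to $S_1$.

If $m\le3$ and $i\ge2$ is large, then $S_{i+2}=0$, and (15) gives $p_iH_i\le C_0W\epsilon$.

If $m\ge4$ and $i$ is large, the term $\epsilon Gp_i$ in $\tau(p_i)$ can be absorbed into the left side of (15). Thus
$$p_iH_iG\le2C_0\big(S_{i+2}+W\sqrt{p_i/\nu}\big).$$
If the second term in the parentheses is the larger one, squaring and using $H_i\ge\epsilon$ gives
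$$p_iH_i\le\frac{CW^2}{\nu\epsilon G^2}=CW^2\epsilon G^{k-1}.$$
Otherwise $p_iH_i\le CS_{i+2}/G$. Every index above a large index is large, and $S_i$ is nonincreasing in $i$. Summing over the indices $j\ge i$ therefore gives
$$S_i\le C\big(S_{i+2}/G+W^2\epsilon G^{k-1}\big).\tag{16}$$
For $i\ge2$ we have $i+2k>m$. Applying (16) at most $k$ times gives $S_i\le CW^2\epsilon$.

In both cases $S_2\le CW^2\epsilon$. Finally, (12) gives $e_1H_1\le S_2+\xi_1/2$, so $S_1\le CW^2\epsilon$. ∎

**Lemma 3.** *For every classifier $f$ and every $\theta$ in the subspace, $E|\hat a(f)-a_\theta(f)|\le C\epsilon$.*

*Proof:* We have
$$|\hat a(f)-a_\theta(f)|\le2\sum_y\big|A^f(y)-J^f_\theta(y,y)\pi(y)\big|+\Big|\sum_yJ^f_\theta(y,y)v_y\Big|.\tag{17}$$
Each $A^f(y)$ has standard deviation at most $\epsilon$, and its mean is within $2L\epsilon$ of $J^f_\theta(y,y)\pi(y)$. Since $J^f_\theta(y,y)\le p_\theta(y)\le p_y+mL\epsilon$, Lemmas 1 and 2 bound the expectation of the last term by $C\epsilon$. ∎

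*Proof of Theorem 1:* By Lemma 3, the classifier chosen in the exploitation phase loses at most $C\epsilon$ per slot in expectation. So does the inherited classifier, by Lemma 3 applied to the parent, or trivially at level zero. The first two phases have $2n\le4\Lambda$ slots, and their requests cost at most $C\epsilon\Lambda$ in expectation. Testing costs at most $C\epsilon^{-2}\le C\epsilon\Lambda$. Hence an activated level $l$ subspace contributes at most $C\epsilon_l\Lambda(\epsilon_l)$ to the regret.

The quantity $\epsilon_l\Lambda(\epsilon_l)$ equals one at level zero. From each level to the next, it grows by a factor between $2^\alpha$ and $2^{\alpha(k+3)}$. Let $M_l$ be the number of level $l$ subspaces that are split by time $T$. Charging each child to its parent gives
$$\mathrm{Reg}(T)\le C\Big(1+\sum_lM_l\,\epsilon_l\Lambda(\epsilon_l)\Big).$$

We always have $M_l\le T/\Lambda(\epsilon_l)$ and $M_l\le\epsilon_l^{-d/\alpha}$. Since $\Lambda(\epsilon)\ge\epsilon^{-3}$, we have $\epsilon_0^*\ge T^{-1/3}$. A best case sequence therefore has $M_l\le2^d$ whenever $\epsilon_l\ge\epsilon_0^*$. In either case, the sum is at most
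$$\sum_{l:\,\epsilon_l\ge\epsilon_D^*}2^d\epsilon_l^{1-D/\alpha}\Lambda(\epsilon_l)+\sum_{l:\,\epsilon_l<\epsilon_D^*}T\epsilon_l.$$
Both series are dominated by geometric series, and (8) bounds each by $CT\epsilon_D^*$. ∎

## APPENDIX B: PROOF OF THEOREM 2

We first record properties of (10) that hold for any finite table $Q$ and any vector $v$. Write $\bar u=\max_y|v_y|$, so that $|r_x|\le\bar u$.

**Lemma 4.** *Suppose $\bar u\le\eta/4$.*

*(i) Under $Q_s$, the reading has law $Q(x)$. Moreover, $1-\eta\le\pi_s\le1$.*

*(ii) Every precision and recall under $Q_s$ is at least $1-4\bar u$ times its value under $Q$.*

*(iii) $|Q_s(x,y)-Q_{s'}(x,y)|\le C\bar u|s-s'|Q(x,y)$ and $|\pi_s(y)-\pi_{s'}(y)|\le C\bar u|s-s'|$.*

*(iv) Given the reading $x$, the Kullback–Leibler divergence between the results of a request under $s$ and under $-s$ is at most $Cr_x^2$.*

*Proof:* Part (i) follows from the definition of $r_x$ and the bound on $\bar u$. The ratio of any two factors $(1+sv_y)/(1+sr_x)$ is at least $((1-\bar u)/(1+\bar u))^2\ge1-4\bar u$, which gives (ii). Part (iii) follows by differentiating in $s$.

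For (iv), a request on reading $x$ returns $y$ with probability
$$\frac{1-\eta/2}{1+sr_x}\cdot\frac{Q(x,y)}{Q(x)}.$$
Thus only the probability of receiving an answer depends on $s$. It lies in $[2/3,\,1-\eta/4]$ and changes by at most $C|r_x|$. The bound $\mathrm{KL}(\mathrm{Ber}(a),\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ completes the proof. ∎

Now take the table of Section V-A, for which $\bar u=2^{\kappa-1}u$. For $j<\kappa$,
$$\sum_yQ((j,\sigma),y)v_y=\sigma b_j2^{j-1}u\,[1-(1-2g)-2g]=0.$$
Also $r_\star=0$. On the last pair, $|r_x|=g\bar u/(1-g)\le2g\bar u$, and this pair has total probability at most $4b_\kappa$. The accuracy difference is
$$a(f_+)-a(f_-)=2\omega b_1su.\tag{18}$$

Under $Q$, every recall is at least $1/(2+\omega)$, because $gb_{j-1}=\omega b_j$. Every precision is at least
$$\frac{1+\omega}{2+2\omega-g}\ge\frac12+\frac g8.$$
We use two choices of parameters.

- **Choice 1**, for $0\le\gamma\le1/32$. Take $\omega=1-2R$ and $g=8\gamma+24\bar u$, with $\bar u\le1/96$. By Lemma 4(ii), every precision under $Q_s$ is at least $1/2+g/8-3\bar u=P$. Since $1/(3-2R)>R$, every recall is at least $R$ when $\bar u\le c$.
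- **Choice 2.** Take $\kappa=1$, $g=1/2$ and $\omega=1/200$. All precisions and recalls under $Q$ exceed $0.995$. They exceed $0.99$ under $Q_s$ when $\bar u\le10^{-3}$.

In both choices, $b_1\ge c$ and $b_\kappa\le Cg^{\kappa-1}$.

*Proof of Theorem 2:* Let $D=0$ in part (i) and $D=d$ in part (ii). Put $\epsilon=\epsilon_D^*$ and $u=c_1\epsilon$, where $c_1\le1$ is a sufficiently small constant.

*Blocks.* If $D=0$, use a single block with $s(\theta)\equiv\sigma_1\in\{\pm1\}$, and call every slot central.

If $D=d$, divide $[0,1]^d$ into cubic blocks of side $h=1/\lfloor\epsilon^{-1/\alpha}\rfloor$, with centers $\theta_i$. Given signs $\sigma_i$, set
$$s(\theta)=\sigma_i\big(1-2\|\theta-\theta_i\|/h\big)\quad\text{on block }i.$$
Call a slot central if its context is within $h/4$ of a center. We have $|s(\theta)-s(\theta')|\le2(\|\theta-\theta'\|/h)^\alpha$ and $h^\alpha\ge\epsilon$.

At context $\theta$, use $Q_{s(\theta)}$ and $\pi_{s(\theta)}$. For small $c_1$, Lemma 4 and the two choices above verify Assumptions 1–3, including the relative form of Assumption 3.

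Let $M$ be the number of blocks. By (8), $\Lambda\le T/M\le2^d\Lambda$. At least half of the blocks therefore contain at most $2^{d+1}\Lambda$ slots. Call these blocks *light*.

Every block contains at least $c\Lambda$ central slots. This is immediate for $D=0$. For $D=d$, the block contains at least $\lfloor hI/2\rfloor^d$ central grid points. Moreover, $Th^d\ge\Lambda\ge\epsilon^{-3}$, which tends to infinity with $T$ uniformly in $P$.

*One block.* Fix a light block $i$ and all signs other than $\sigma_i$. Let $\mathcal K$ be the divergence from the law of the learner's full history under $\sigma_i=+1$ to its law under $\sigma_i=-1$. Let $B$ be the expected number of requests in the block under $\sigma_i=+1$, and let $B'$ be the expected number of these made on readings in the last pair. The readings have the same law under both signs. The chain rule and Lemma 4(iv) therefore give
$$\mathcal K\le Cg^2u^2B'.\tag{19}$$
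Under Choice 1 we have $g\le CG$. There are four cases.

1) *General learner, $\gamma\le1/32$, $\Lambda=\nu$.* Use Choice 1 with $\kappa=k$. Since the block is light, $B'\le Cg^{k-1}\nu$. Thus $\mathcal K\le Cc_1^2\le1/2$ for small $c_1$.
2) *General learner, $\gamma\le1/32$, $\Lambda=\nu_0/\epsilon>\nu$.* Use Choice 1 with $\kappa=1$. Then $\mathcal K\le CB/\nu_0=CB/(\epsilon\Lambda)$.
3) *Blind learner, $\gamma\le1/32$.* Use Choice 1 with $\kappa=k$. Each request is independent of the current reading, so $B'\le Cg^{k-1}B$. Thus $\mathcal K\le CB/\nu=CB/(\epsilon\Lambda)$.
4) *$\gamma>1/32$.* Use Choice 2. Here $\Lambda\le C\epsilon^{-3}$, so $\mathcal K\le C\epsilon^2B\le CB/(\epsilon\Lambda)$.

In every case, either $\mathcal K\le1/2$ or $B\ge c\epsilon\Lambda$. If $B\ge c\epsilon\Lambda$, the requests alone contribute regret at least $c\epsilon\Lambda$ in the block under $\sigma_i=+1$.

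If $\mathcal K\le1/2$, Pinsker's inequality bounds the total variation distance between the two histories by $1/2$. In each central slot, the probabilities of selecting the worse classifier under the two signs then sum to at least $1/2$. By (18), each such selection costs at least $\omega b_1u\ge c\epsilon$.

Either way, the regrets incurred in the block under the two signs sum to at least $c\epsilon\Lambda$. Averaging over independent uniform signs and summing over the light blocks gives regret at least $cM\epsilon\Lambda\ge cT\epsilon$. Some choice of signs attains at least this average. ∎

## APPENDIX C: PROOF OF THEOREM 3

(a) Set $G=1$, so that $\nu=\nu_0=\epsilon^{-2}$ and $\Lambda=\epsilon^{-3}$. Omit the first two phases of Algorithm 1. Compute separate weights for each classifier from its own testing slots, with $\lambda_z=1$. This learner is blind.

The proof of Lemma 1 applies to each classifier and does not use $P\ge1/2$. Recall at least $1/2$ means $2J_{yy}-p_y\ge0$. By the triangle inequality in each row,
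$$\sum_y(2J_{yy}-p_y)|v_y|\le\sum_z\Big|\sum_yJ_{zy}v_y\Big|\le\sum_z\xi_z.$$
We also have
$$2\sum_yJ_{yy}v_y=\sum_y(2J_{yy}-p_y)v_y+\sum_z\sum_yJ_{zy}v_y.$$
Hence $|\sum_yJ_{yy}v_y|\le\sum_z\xi_z\le2mW\epsilon$. Together with (17) and Assumption 3, this gives the conclusion of Lemma 3. The summation in the proof of Theorem 1 then gives the upper bound.

The lower bound is case 4 in the proof of Theorem 2 with $\Lambda=\epsilon^{-3}$, since Choice 2 satisfies (1) for all $P,R\le0.99$.

(b) Use the table of Section V-A with $\kappa=1$, $g=0$ and $\omega=1-2R$. Under $Q$, all precisions equal $1/2$ and all recalls exceed $R$. By Lemma 4, the context-free instances $s=\pm1$ satisfy the assumptions for a small constant $u$.

Every $r_x$ is zero, so the learner's history has the same law in both instances. By (18), its two regrets sum to at least $2\omega b_1uT$.

(c) Use activities $1,2,3$ and readings $1,2,\star$. With $\omega=1/400$, let the corresponding rows of $Q$ be a common multiple of
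$$(1,0,\omega),\qquad(0,1,0),\qquad(\omega,\omega,\omega^2).$$
Let $v=(\omega u,0,-u)$. For $i=1,2$, let $f_i$ repeat the reading and output $i$ on $\star$, with equal sensing costs.

All precisions under $Q$ exceed $0.994$. By Lemma 4, the instances $s=\pm1$ satisfy the remaining assumptions for a small constant $u$. Again every $r_x$ is zero, while $a(f_1)-a(f_2)$ is a positive constant times $su$. The argument of (b) applies. ∎
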